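# Optimal rates for the kernel of a convolutionally observed diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar ergodic diffusion is averaged against an unknown probability kernel covering a bounded number of sampling steps, and is recorded $n$ times with step $h_n\to0$, $nh_n\to\infty$. We determine how much of the kernel can be recovered. The coefficients are assumed smooth with bounded derivatives, the diffusion coefficient bounded above and away from zero, and the process not of Ornstein–Uhlenbeck type. When $h_n$ decays polynomially, the minimax rate for the $k$-th central moment of the kernel is $1\wedge(nh_n^{k})^{-1/2}$ for a non-constant diffusion coefficient and $1\wedge(nh_n^{k+2})^{-1/2}$ for a constant one. The whole kernel is consistently estimable, up to translation, if and only if $h_n$ decays more slowly than every power of $n$. For $h_n=n^{-\gamma}$ its minimax Wasserstein risk stays of exact order $\gamma$. The estimators do not use the drift or the diffusion coefficient, while the lower bounds hold even if both are known.

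## 1. Introduction

Let $X$ be the one-dimensional diffusion process solving
$$
dX_t=b(X_t)\,dt+a(X_t)\,dw_t,\qquad t\ge-1,
$$
where $w$ is a Wiener process independent of $X_{-1}$. The data are
$$
\overline X_i=\int X_{(i-s)h_n}\,\mu(ds),\qquad i=1,\dots,n,
$$
with $h_n\to0$ and $nh_n\to\infty$. The kernel $\mu$ is an unknown probability measure on $[0,p]$, where $p\ge1$ is a known integer. If $X$ is stationary, translating $\mu$ does not change the law of the data. Our targets are therefore the centred kernel $\mu^\circ$ and its moments $m_k(\mu)=\int s^k\mu^\circ(ds)$, $k\ge2$.

Nakakita and Uchida (2019) introduced this observation scheme to describe EEG recordings that are smoother than a diffusion. They took $\mu$ uniform on $[0,\rho]$, estimated $\rho$ consistently, and listed estimation of the kernel itself first among the open problems.

Work on local means of diffusions has mostly treated the kernel as known. See Gloter (2000, 2006) and Ditlevsen and Sørensen (2004) for estimators, and Gloter and Gobet (2008) and Fukasawa and Ogihara (2020) for efficiency bounds. That theory rests on a local Gaussian approximation, in which a kernel appears only through finitely many autocovariances. For Brownian motion and non-overlapping windows it appears through a single number (Berglund, 2010). Non-Gaussianity is known to reveal the phase of a discrete filter with independent inputs (Lii and Rosenblatt, 1982). Here, however, the kernel has structure below the sampling step, and the local non-Gaussianity vanishes as $h_n\to0$.

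We solve the problem for scalar diffusions satisfying the smoothness, ellipticity and ergodicity conditions of Section 2. The Ornstein–Uhlenbeck process is excluded, necessarily. Put $\kappa=0$ if $a$ is non-constant and $\kappa=2$ if $a$ is constant.

1. **Each moment has its own rate.** The moment $m_k(\mu)$ is consistently estimable if and only if $nh_n^{k+\kappa}\to\infty$. If $h_n$ is bounded by a negative power of $n$, the minimax rate is $1\wedge(nh_n^{k+\kappa})^{-1/2}$.
2. **The kernel has a resolution limit.** If $\log(1/h_n)/\log n\to\gamma$, the limiting minimax risk for $\mu^\circ$ is of order $\gamma$ in Wasserstein distance. It is of order $\gamma^s$ in $L^2$ over sufficiently large $s$-Hölder balls. The constants do not depend on the diffusion.

The usual rates $\sqrt n$ and $\sqrt{nh_n}$ of ergodic diffusion statistics are thus followed by an infinite sequence of slower ones. Conditions of the form $nh_n^k\to0$, customary since Kessler (1997), rule out consistent estimation of the kernel. Under $nh_n^2\to0$ not even its variance can be estimated, although the variance $\rho^2/12$ is estimable within the family of uniform windows.

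The estimator uses the fact that the generator $L$ is a second-order operator, so that $[x,[x,[L,x]]]=0$ whatever $a$ and $b$ are. Convolution destroys this identity, and we look for the deconvolution that restores it. For the lower bounds we express the law of the data through the signature of the distribution function of $\mu$. We then perturb the signature so that the leading part of the score cancels between consecutive windows.

Several tools come from elsewhere. Moment conditions derived from the generator go back to Hansen and Scheinkman (1995), and exponential instruments to Bierens (1982). The passage from moments to Wasserstein distance is as in Kong and Valiant (2017). The Lie algebra generated by $L$ and $x$ is essentially the estimation algebra of nonlinear filtering (Brockett and Clark, 1980). We also use the expansions of Watanabe (1987) and the Malliavin representation of the score in Gloter and Gobet (2008). The sources of the two deterministic constructions are given in Appendix B.

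Section 2 fixes notation and assumptions. Section 3 treats the moments, Section 4 treats the whole kernel, and Section 5 summarises. The proofs are in the appendices.

## 2. Notations and assumptions

### 2.1. Notations

- We write $h=h_n$ and $\varepsilon=\sqrt h$, and take $n$ large enough that $ph\le1$.
- $\mathcal K$ is the set of probability measures on $[0,p]$. The law of $(\overline X_1,\dots,\overline X_n)$ is $P^n_\mu$, and $\mathcal F_t=\sigma(X_{-1},w_s:s\le t)$.
- $L=\frac12a^2\partial^2+b\partial$. A function is identified with multiplication by that function, and $\operatorname{ad}_AB=[A,B]=AB-BA$.
- The positive constants $c$ and $C$ may change from line to line. The symbols $O_P$ and $o_P$ are uniform in the true kernel, for a fixed diffusion.

### 2.2. Assumptions

**[A1]** The functions $a$ and $b$ are $C^\infty$, their derivatives of every positive order are bounded, and $0<\inf a\le\sup a<\infty$.

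**[A2]** For every $q$, $\sup_tE|X_t|^q<\infty$. There is an invariant probability $\pi$, and $T^{-1}\int_0^Tf(X_t)dt\to\pi(f)$ in probability for every continuous $f$ of polynomial growth.

The measure $\pi$ then has a positive density, proportional to $a^{-2}\exp\int 2b/a^2$.

**[A3]** Either $a$ is non-constant, in which case $\kappa:=0$, or $a$ is constant and $b$ is not affine, in which case $\kappa:=2$.

**Remark 1.** [A3] cannot be dropped. For a stationary Ornstein–Uhlenbeck process the data are Gaussian, and their covariance is unchanged when $\mu$ is reflected. Neither $\mu^\circ$ nor $m_3(\mu)$ is then identifiable, for any $n$ and $h$.

## 3. Estimation of the moments of the kernel

### 3.1. An estimator that does not use the coefficients

We start from the identities
$$
[x,[x,[L,x]]]=0,\qquad [[L,x],x]=a^2. \tag{1}
$$
In an expectation, the order of operators corresponds to the order of observation times. We therefore extrapolate the same deconvolved value, and its slope, from three successive blocks of data.

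Fix $K\ge2$. Put $M=K+3$, $q=M+p$, and $\Gamma_j=\{jq,\dots,jq+M\}$ for $j=1,2,3$. For $\nu\in\mathcal K$, convolution with $\nu$ is a unipotent linear map on polynomials of degree at most $M$. Hence there are unique weights such that, for all such polynomials $P$ and each $j$,
$$
\sum_{\tau\in\Gamma_j}c_\tau(\nu)\!\int\! P(\tau-s)\nu(ds)=P(0),\qquad
\sum_{\tau\in\Gamma_j}\dot c_\tau(\nu)\!\int\! P(\tau-s)\nu(ds)=P'(0). \tag{2}
$$
These weights are polynomials in the moments of $\nu$. Set
$$
U_{i,\tau}=\frac{\overline X_{i+\tau}-\overline X_i}{\varepsilon},\qquad
Y_{i,j}=\sum_{\tau\in\Gamma_j}c_\tau(\nu)U_{i,\tau},\qquad
\dot Y_{i,j}=\sum_{\tau\in\Gamma_j}\dot c_\tau(\nu)U_{i,\tau}.
$$
The empirical counterparts of (1) are
$$
\Pi_i^{0}=\dot Y_{i,1}Y_{i,2}Y_{i,3}-2Y_{i,1}\dot Y_{i,2}Y_{i,3}+Y_{i,1}Y_{i,2}\dot Y_{i,3},\qquad
\Pi_i^{2}=\dot Y_{i,1}Y_{i,2}-Y_{i,1}\dot Y_{i,2}-v,
$$
where $v\in\mathbf R$ stands for the unknown constant $a^2$. With $r_k=k-1-\kappa/2$, define
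$$
\Psi_k(t)=\frac1n\sum_{i=1}^{n-4q}e^{\mathrm it\overline X_i}\,\Pi_i^\kappa\,U_{i,4q}^{r_k},\qquad
\mathbb H^\kappa_{n,K}(\nu,v)=-\sum_{k=2}^K\int_{\mathbf R}|\Psi_k(t)|^2e^{-t^2}dt .
$$
Given a weakly closed set $\mathcal K'\subset\mathcal K$, let $\hat\mu_{n,K}$ be the first component of a measurable maximiser of $\mathbb H^\kappa_{n,K}$ over $\mathcal K'\times\mathbf R$.

**Theorem 1.** *Under [A1]–[A3], for $2\le k\le K$ and uniformly in $\mu\in\mathcal K'$,*
$$
m_k(\hat\mu_{n,K})-m_k(\mu)=O_P\Big((nh^{k+\kappa})^{-1/2}+h^{(K+1-k)/2}\Big).
$$
*The same holds if $\kappa$ is replaced in the construction by $\hat\kappa$, where $\hat\kappa=2$ if $\max\mathbb H^2_{n,2}\ge-\sqrt h$ and $\hat\kappa=0$ otherwise.*

### 3.2. Optimality of the rates

**Theorem 2.** *Assume [A1]–[A3] and let $k\ge2$. There is $c>0$ such that, for all large $n$,*
$$
\inf_{\tilde m}\sup_{\mu\in\mathcal K}P^n_\mu\Big(|\tilde m-m_k(\mu)|\ge c\,\big(1\wedge(nh^{k+\kappa})^{-1/2}\big)\Big)\ge\frac14 .
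$$
*The infimum is over all estimators, including those that depend on $a$, $b$ and the initial law.*

**Corollary 1.** *Under [A1]–[A3], an estimator of $m_k(\mu)$ that is consistent at every $\mu\in\mathcal K$ exists if and only if $nh^{k+\kappa}\to\infty$. If $h=O(n^{-\gamma})$ for some $\gamma>0$, the minimax rate in probability is $1\wedge(nh^{k+\kappa})^{-1/2}$, and $\hat\mu_{n,K}$ attains it for $K\ge\max(k,1/\gamma)$.*

## 4. Estimation of the whole kernel

We consider two kinds of classes.

- For $s=0$, let $\mathcal K_0=\mathcal K$, let $\ell_0(\mu,\nu)$ be the $1$-Wasserstein distance between $\mu^\circ$ and $\nu^\circ$, and put $\bar s=1$.
- For $s>0$, let $\mathcal K_s$ consist of the kernels whose density has Hölder norm $\|V\|_{C^s(\mathbf R)}\le R$. Let $\ell_s$ be the $L^2$ distance between the centred densities, and put $\bar s=s$.

For integer $s$, the Hölder condition means that $V^{(s-1)}$ is Lipschitz. Fix a smooth probability density $V_0$, supported in $[1/3,2/3]$ and equal to a positive constant on $[2/5,3/5]$. We assume $R>\|V_0\|_{C^s}$.

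Construct $\hat\mu_{n,K}$ with $\mathcal K'=\mathcal K_s$ and $\hat\kappa$. Let $\hat K$ be the largest $K\in\{2,\dots,n\}$ such that
$$
|m_k(\hat\mu_{n,K})-m_k(\hat\mu_{n,k})|\le h^{1/4}\quad\text{for all }2\le k\le K,
$$
and put $\hat\mu_n=\hat\mu_{n,\hat K}$.

**Theorem 3.** *Assume [A1]–[A3], let $s\ge0$, and suppose that $\log(1/h_n)/\log n\to\gamma\in[0,1]$. There are $c,C>0$, depending only on $p$, $s$ and $R$, such that*
$$
c\gamma^{\bar s}\le\liminf_n\,\inf_{\tilde\mu}\sup_{\mu\in\mathcal K_s}E_\mu\ell_s(\tilde\mu,\mu)
\le\limsup_n\sup_{\mu\in\mathcal K_s}E_\mu\ell_s(\hat\mu_n,\mu)\le C\gamma^{\bar s}.
$$
*The infimum includes estimators that know the diffusion. If $\gamma>0$, there are fixed kernels $\mu_\pm\in\mathcal K_s$ with $\ell_s(\mu_+,\mu_-)\ge c\gamma^{\bar s}$ and $\|P^n_{\mu_+}-P^n_{\mu_-}\|_{TV}\to0$.*

**Corollary 2.** *Under [A1]–[A3], the following are equivalent.*

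1. *Some estimator is $\ell_s$-consistent at every $\mu\in\mathcal K_s$.*
2. *The estimator $\hat\mu_n$ is $\ell_s$-consistent uniformly on $\mathcal K_s$.*
3. *$nh_n^k\to\infty$ for every $k$.*

## 5. Summary

For the scalar diffusions covered by [A1]–[A3], successive moments of the kernel become estimable one at a time, and each costs one more power of $h_n$ in effective sample size. A step $h_n=n^{-\gamma}$ reveals about $1/\gamma$ moments. No other use of the data improves the order of the resulting minimax risk. Ignorance of the drift and the diffusion coefficient affects none of these orders.

We have not determined sharp constants, the speed at which the risk in Theorem 3 vanishes when $\gamma=0$, or the rates for multidimensional diffusions.

## References

- Berglund, A. J. (2010). Statistics of camera-based single-particle tracking. *Phys. Rev. E* 82, 011917.
- Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20, 105–134.
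- Brockett, R. W. and Clark, J. M. C. (1980). The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*. Academic Press.
- Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* 65, 163–178.
- Ditlevsen, S. and Sørensen, M. (2004). Inference for observations of integrated diffusion processes. *Scand. J. Statist.* 31, 417–429.
- Fukasawa, M. and Ogihara, T. (2020). Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions. arXiv:2005.14599.
- Gloter, A. (2000). Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient. *ESAIM Probab. Stat.* 4, 205–227.
- Gloter, A. (2006). Parameter estimation for a discretely observed integrated diffusion process. *Scand. J. Statist.* 33, 83–104.
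- Gloter, A. and Gobet, E. (2008). LAMN property for hidden processes: the case of integrated diffusions. *Ann. Inst. H. Poincaré Probab. Statist.* 44, 104–128.
- Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 767–804.
- Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* 24, 211–229.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.
- Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 43–52.
- Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. *Ann. Statist.* 10, 1195–1208.
- Murray, R. M. and Sastry, S. S. (1993). Nonholonomic motion planning: steering using sinusoids. *IEEE Trans. Automat. Control* 38, 700–716.
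- Nakakita, S. H. and Uchida, M. (2019). Parametric estimation for convolutionally observed diffusion processes. arXiv:1906.10056.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- *The path signature as a vector measure* (2027). arXiv:2612.48865.
- Watanabe, S. (1987). Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. *Ann. Probab.* 15, 1–39.

## Appendix A. Proofs of the main results

### A.1. Small-time expansions

Given $X_{t_0}=x$, the process $Z_t=(X_{t_0+th}-x)/\varepsilon$ solves
$$
dZ_t=\varepsilon b(x+\varepsilon Z_t)dt+a(x+\varepsilon Z_t)dW_t,\qquad Z_0=0,
$$
for a Wiener process $W$. This equation makes sense for all $\varepsilon\in[0,1]$.

Let $\mathcal G$ be the class of Wiener functionals $G=G^{\varepsilon,x}$ with two properties. First, $\varepsilon\mapsto G$ is $C^\infty$ from $[0,1]$ to the Malliavin space $\mathbb D^\infty$. Second, each Sobolev norm of each $\varepsilon$-derivative is at most $C(1+|x|)^C$.

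Under [A1], $Z_t\in\mathcal G$ uniformly for bounded $t$. This is the standard smoothness of a stochastic differential equation in a parameter (Watanabe, 1987; Nualart, 2006, Section 2.2). The bound in $x$ holds because the derivatives solve linear equations with bounded linear coefficients and polynomially bounded forcing.

Let $\mathcal L$ be the formal Taylor series in $\varepsilon$ of
$$
L_\varepsilon=\tfrac12a^2(x+\varepsilon z)\partial_z^2+\varepsilon b(x+\varepsilon z)\partial_z .
$$
It acts on formal power series in $\varepsilon$ whose coefficients are polynomials in $z$. Each of its terms lowers $\deg_z-\deg_\varepsilon$ by two, so $e^{t\mathcal L}$ is well defined for real $t$. For formal series and operators, $O(\varepsilon^j)$ means divisibility by $\varepsilon^j$.

**Lemma 1.** *For bounded times $0\le t_1\le\dots\le t_r$, the Taylor series of $E[Z_{t_1}\cdots Z_{t_r}]$ at $\varepsilon=0$ is*
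$$
\big[e^{t_1\mathcal L}z\,e^{(t_2-t_1)\mathcal L}z\cdots e^{(t_r-t_{r-1})\mathcal L}z\big](0).
$$
*Truncation before order $j$ leaves an error at most $C_j\varepsilon^j(1+|x|)^{C_j}$.*

*Proof.* For a polynomial $f$, scaling gives $L_\varepsilon^Nf=O(\varepsilon^{2N-\deg f})$, with polynomial growth in $z$. Iterating Itô's formula gives
$$
E[f(Z_{t+s})\mid Z_t]=\sum_{l<N}\frac{s^l}{l!}L_\varepsilon^lf(Z_t)+O(\varepsilon^{2N-\deg f})
$$
in every $L^q$. After Taylor expansion of $a$ and $b$, the right side agrees with $(e^{s\mathcal L}f)(Z_t)$ to any prescribed order. The truncated series is again a polynomial in $Z_t$, so we can condition successively on $Z_{t_{r-1}},\dots,Z_{t_1},Z_0$. The error bound follows from $Z_t\in\mathcal G$. ∎

**Lemma 2.** *An iterated commutator containing $L$ exactly $i\ge1$ times and $x$ exactly $j$ times is a differential operator of order at most $i-j+1$. If $i\ge2$, its order is at most $i-j+1-\kappa$. Negative order means that the operator is zero.*

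*If its order is at most $o$ and the coefficient of $\partial^o$ is $\chi$, then the same commutator of $\mathcal L$ and $z$ equals*
$$
\varepsilon^{2i-j-o}\big(\chi(x)\partial_z^o+O(\varepsilon)\big). \tag{3}
$$
*In particular it is $O(\varepsilon^{i-1})$, and it is $O(\varepsilon^{i-1+\kappa})$ if $i\ge2$.*

*Proof.* The commutator of operators of orders $o$ and $o'$ has order at most $o+o'-1$. This gives the first bound.

Suppose $a$ is constant, and put $\psi=\exp\int b/a^2$. Then
$$
\tilde L:=\psi L\psi^{-1}=\tfrac12a^2\partial^2-Q,\qquad Q=\tfrac12(b'+b^2/a^2).
$$
Conjugation by $\psi$ preserves $x$, orders and leading coefficients. By the Jacobi identity it suffices to consider commutators built by applying $\operatorname{ad}_{\tilde L}$ or $\operatorname{ad}_x$ successively. Up to sign, the nonzero ones with $i=1$ are $\tilde L$, $a^2\partial$ and $a^2$. Applying $\operatorname{ad}_{\tilde L}$ to these gives $0$, $a^2Q'$ and $0$, which have order at most $i-j-1$. Further commutators preserve this bound.

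Finally, under the substitution $x\mapsto x+\varepsilon z$, each $\mathcal L$ contributes $\varepsilon^2$, each $z$ contributes $\varepsilon^{-1}$, and $\partial$ becomes $\varepsilon^{-1}\partial_z$. This gives (3). ∎

Put $B_k=\operatorname{ad}_L^kx$. For $k\ge2$ this operator has order at most $k-\kappa$. Let $\beta_k$ be its coefficient of that order. The linearisations of the left sides of (1) in the direction $B_k$ are
$$
D_k=\begin{cases}[B_k,[x,B_1]]+[x,[B_k,B_1]]+[x,[x,B_{k+1}]],&\kappa=0,\\ [B_{k+1},x]+[B_1,B_k],&\kappa=2.\end{cases}
$$
By Lemma 2, $D_k$ has order at most $r_k$. Let $\chi_k$ be its coefficient of that order. Both $\beta_k$ and $\chi_k$ are polynomials in $a$, $b$ and their derivatives.

**Lemma 3.** *For every $k\ge2$, $\chi_k\not\equiv0$. If $\kappa=2$, then $\chi_2$ is non-constant.*

*Proof.* Let $\kappa=0$. Change variables by $x=\phi(u)$, where $\phi'=a\circ\phi$. The leading term of $L$ becomes $\frac12\partial_u^2$, so that of $B_k$ is $\phi^{(k)}\partial_u^k$. The leading term of $[f\partial^i,g\partial^j]$ is $(ifg'-jf'g)\partial^{i+j-1}$. Hence the coefficients of $\partial_u^{k-1}$ in the three summands of $D_k$ are
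$$
-2k\phi'\phi''\phi^{(k)},\qquad -k\phi'\big(k\phi''\phi^{(k)}-\phi'\phi^{(k+1)}\big),\qquad k(k+1)\phi'^2\phi^{(k+1)} .
$$
Their sum is $k(k+2)\phi'^3(\phi^{(k)}/\phi')'$.

Suppose this vanishes, so that $\phi^{(k)}=c_0\phi'$ for a constant $c_0$. Recall that $\phi'$ lies between two positive constants. If $c_0\ne0$, integrating $k-1$ times shows that $\phi'$ is unbounded. If $c_0=0$, then $\phi'$ is a bounded polynomial, so $a$ is constant. Both are contradictions.

Let $\kappa=2$. After conjugation by $\psi$, $B_1=a^2\partial$ and $B_k$ has leading term $a^{2k-2}Q^{(k-1)}\partial^{k-2}$. Hence $\chi_k=ka^{2k}Q^{(k)}$, and it suffices to show that $Q$ is not a polynomial.

By [A1], $Q$ is bounded below and grows at most quadratically. If it were a polynomial, it would be constant or a quadratic with positive leading coefficient. Now $\tilde L\psi=0$, and $\psi\in L^2$ because $\psi^2$ is proportional to the density of $\pi$. A constant potential admits no nonzero $L^2$ solution. For the harmonic oscillator, the only positive $L^2$ eigenfunction is Gaussian. Then $b=a^2\psi'/\psi$ would be affine, contrary to [A3]. ∎

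### A.2. Proof of the result in Section 3.1

*Proof of Theorem 1.* For the true kernel $\mu$ and a candidate $\nu$, define $\omega_l$ by the power series identity
$$
\frac{\int e^{-\theta s}\mu(ds)}{\int e^{-\theta s}\nu(ds)}=e^{\omega_1\theta}\Big(1+\sum_{l\ge2}\omega_l\theta^l\Big). \tag{4}
$$
Each $\omega_l$ is bounded on $\mathcal K^2$. The last factor is the corresponding ratio for $\mu^\circ$ and $\nu^\circ$, so
$$
|m_k(\mu)-m_k(\nu)|\le C\sum_{l=2}^k|\omega_l|. \tag{5}
$$
Define $u=(u_1,\dots,u_K)$ by $u_l=\varepsilon^{l+\kappa}\omega_l$ for $l\ge2$, with $u_1=a^2-v$ if $\kappa=2$ and $u_1=0$ if $\kappa=0$.

*Step 1: reduction to a commutator.* Fix $i$, and put $x=X_{ih}$ and $\zeta=(X_{ih}-\overline X_i)/\varepsilon$. Both are $\mathcal F_{ih}$-measurable and have uniformly bounded moments of all orders. For $\tau\ge p$ we have $U_{i,\tau}=\int(\zeta+Z_{\tau-s})\mu(ds)$.

Let $y=z+\zeta$, $y_l=\operatorname{ad}_{\mathcal L}^ly$, and
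$$
y(t)=e^{t\mathcal L}ye^{-t\mathcal L}=\sum_l\frac{t^l}{l!}y_l,\qquad \bar y(\tau)=\int y(\tau-s)\mu(ds).
$$
The windows attached to $\Gamma_1$, $\Gamma_2$, $\Gamma_3$ and $4q$ are ordered in time. By Lemma 1, for $\tau_j\in\Gamma_j$, the conditional mean of $U_{i,\tau_1}U_{i,\tau_2}U_{i,\tau_3}U_{i,4q}^r$ given $\mathcal F_{ih}$ has expansion
$$
[\bar y(\tau_1)\bar y(\tau_2)\bar y(\tau_3)g_r](0),
$$
and similarly with two blocks. Here $g_r=\int y(t_1)\cdots y(t_r)1\,\mu^{\otimes r}(ds)$, where $t_1\le\dots\le t_r$ is the rearrangement of $4q-s_1,\dots,4q-s_r$. At $\varepsilon=0$ we have $y(t)=z+\zeta+ta^2(x)\partial_z$. So the leading term $g_r^0$ of $g_r$ is a monic polynomial of degree $r$ in $z$.

By Lemma 2, $y(t)$ is a polynomial in $t$ of degree at most $M$, modulo $\varepsilon^M$. On polynomials, convolution with $\mu$ acts as $\int e^{-s\partial_t}\mu(ds)$. Thus (2) and (4) give, for each block and modulo $\varepsilon^M$,
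$$
\sum_\tau c_\tau(\nu)\bar y(\tau)=A,\qquad \sum_\tau\dot c_\tau(\nu)\bar y(\tau)=[\mathcal L,A],\qquad
A=e^{\omega_1\operatorname{ad}_{\mathcal L}}\tilde A,\quad \tilde A=y+\sum_{l\ge2}\omega_ly_l .
$$
Put $\Pi(A)=[A,[A,[\mathcal L,A]]]$ if $\kappa=0$, and $\Pi(A)=[[\mathcal L,A],A]$ if $\kappa=2$. Apart from the term in $v$, the conditional mean of $\Pi_i^\kappa U_{i,4q}^r$ has expansion $[\Pi(A)g_r](0)$ modulo $\varepsilon^M$.

*Step 2: a triangular system.* Expand $\Pi(A)=e^{\omega_1\operatorname{ad}_{\mathcal L}}\Pi(\tilde A)$. There are three kinds of terms.

- By (1), $\Pi(y)$ is $0$ or the constant $a^2$, and it commutes with $\mathcal L$.
- The term of $\Pi(\tilde A)$ linear in $\omega_l$ is the rescaled $D_l$. By (3) it equals $\omega_l\varepsilon^{l+\kappa}(\chi_l(x)\partial_z^{r_l}+O(\varepsilon))$.
- Every other term carries a factor $\omega_l$ with $l\ge2$, and is a commutator containing $\mathcal L$ at least $l+2$ times. By Lemma 2 it is $\omega_lO(\varepsilon^{l+1+\kappa})$.

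Only finitely many terms matter modulo $\varepsilon^M$, and $M\ge K+1+\kappa$. Also $\partial_z^{r_l}g^0_{r_k}=0$ for $l>k$. Therefore
$$
E[\Pi_i^\kappa U_{i,4q}^{r_k}\mid\mathcal F_{ih}]=\sum_{l=1}^ku_lC_{kl}(x,\zeta)+O\big((\varepsilon|u|+\varepsilon^{K+1+\kappa})(1+|x|+|\zeta|)^C\big), \tag{6}
$$
uniformly in $\mu$, $\nu$ and $v$. Here $C_{k1}=g^0_{r_k}(0)$ and $C_{kl}=\chi_l(x)\,\partial_z^{r_l}g^0_{r_k}(0)$ for $l\ge2$. These functions have polynomial growth and do not depend on $(\nu,v)$. In particular $C_{kk}=r_k!\chi_k(x)$, and $C_{21}=1$ when $\kappa=2$.

*Step 3: averaging.* Let $\|\cdot\|$ be the norm of $L^2(e^{-t^2}dt)$. The variable $\Pi_i^\kappa U_{i,4q}^{r_k}$ is a combination of finitely many monomials $G_i$ in the $U_{i,\tau}$, with coefficients $O(1+|u|)$. The variables $e^{\mathrm it\overline X_i}(G_i-E[G_i\mid\mathcal F_{ih}])$ are bounded in $L^2$, and they are orthogonal at lags of at least $4q$. Their average therefore has norm $O_P(n^{-1/2})$.

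Put $\delta_n=n^{-1/2}+\varepsilon^{K+1+\kappa}$. By (6), uniformly in $(\nu,v)$,
$$
\Big\|\Psi_k-\sum_{l\le k}u_l\hat C_{kl}\Big\|\le O_P(\delta_n)+o_P(1)|u|, \tag{7}
$$
where $\hat C_{kl}(t)$ is the average of $e^{\mathrm it\overline X_i}C_{kl}$. We have $\|\hat C_{kl}\|=O_P(1)$.

Replacing $\overline X_i$ by $X_{ih}$, and sums by time integrals, costs $O_P(\varepsilon+n^{-1})$. So [A2] gives
$$
\hat C_{kk}\to r_k!\int e^{\mathrm itx}\chi_k(x)\pi(dx)
$$
in norm, in probability. The limit is nonzero by Lemma 3. If $\kappa=2$, then also $\hat C_{21}\to\int e^{\mathrm itx}\pi(dx)$. This limit is linearly independent of that of $\hat C_{22}$, again by Lemma 3.

Solving (7) successively for $k=2,\dots,K$ and absorbing the term $o_P(1)|u|$, we get, with probability tending to one and uniformly in $(\nu,v)$,
$$
|u|\le O_P(1)\big(|\mathbb H^\kappa_{n,K}(\nu,v)|^{1/2}+\delta_n\big).
$$
At the true value $u=0$, so (7) gives $|\mathbb H^\kappa_{n,K}|^{1/2}=O_P(\delta_n)$ there, and hence also at the maximiser. Thus $|u|=O_P(\delta_n)$ at the maximiser. By (5), the error in $m_k$ is $O_P(\varepsilon^{-k-\kappa}\delta_n)$, as claimed.

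*Step 4: the choice of $\kappa$.* If $a$ is constant, we have just shown that $|\max\mathbb H^2_{n,2}|=O_P(n^{-1}+\varepsilon^{10})=o_P(\varepsilon)$.

If $a$ is non-constant, Step 1, (1) and Lemma 2 give
$$
E[\Pi_i^2\mid\mathcal F_{ih}]=a^2(x)-v+O\big(\varepsilon(1+|x|+|\zeta|)^C\big)
$$
uniformly in $\nu$. As in Step 3, the average appearing in $\mathbb H^2_{n,2}$ equals $\int e^{\mathrm itx}(a^2(x)-v)\pi(dx)+o_P(1+|v|)$. The integral has norm at least $c(1+|v|)$. Hence $P(\hat\kappa=\kappa)\to1$ in both cases. ∎

### A.3. From moments to laws

For the lower bounds we use only kernels supported in $[1/3,2/3]$. The reflection $s\mapsto1-s$ of such kernels preserves the classes and the losses, and multiplies $m_k$ by $(-1)^k$. From now on we parametrise by the reflected kernel. Then, with $x=X_{(i-1)h}$,
$$
(\overline X_i,X_{ih})=(x,x)+\varepsilon\,\xi(\mu),\qquad \xi(\mu)=\Big(\int Z_t\,\mu(dt),\,Z_1\Big).
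$$
Write $\nabla$ for the Malliavin derivative and $\delta$ for its adjoint. A superscript $0$ denotes the value at $\varepsilon=0$.

**Lemma 4.** *Let $\xi$ be $\xi(\mu)$ or $Z_{2/3}$, let $G\in\mathcal G$, and let $j\ge0$ be an integer.*

*(a) There are $H_l(G)\in\mathcal G$ such that $E[\partial_lf(\xi)G]=E[f(\xi)H_l(G)]$ for every $C^1$ function $f$ with polynomially bounded gradient.*

*(b) If $E[f(\xi)G]=O(\varepsilon^j)$ for every $x$ and every polynomial $f$, then*
$$\|E[G\mid\xi]\|_{L^2}\le C\varepsilon^j(1+|x|)^C.$$

*(c) If $Ef(\xi(\mu))-Ef(\xi(\mu'))=O(\varepsilon^j)$ for every $x$ and every polynomial $f$, then the two laws are within $C\varepsilon^j(1+|x|)^C$ in total variation.*

*The constants are uniform in the kernels, and depend on $G$ only through its bounds in $\mathcal G$.*

*Proof.* (a) For $r\le t$ we have $\nabla_rZ_t=J_tJ_r^{-1}a(x+\varepsilon Z_r)$, where $J>0$ is a stochastic exponential with bounded coefficients. Thus $J^*=\sup_{t\le1}(J_t+J_t^{-1})$ has uniformly bounded moments.

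For a unit vector $(v_1,v_2)$, the derivative $\nabla_r(v_1\xi_1+v_2\xi_2)$ is $J_r^{-1}a(x+\varepsilon Z_r)$ times
$$
v_1\int J\,d\mu+v_2J_1\quad(r<1/3),\qquad v_2J_1\quad(2/3<r<1).
$$
So the Malliavin matrix $\Sigma$ of $\xi(\mu)$ is at least $c(J^*)^{-4}$ times the identity. The same bound holds for $Z_{2/3}$. Hence the entries of $\Sigma^{-1}$ belong to $\mathcal G$. The usual integration by parts gives (a) with $H_l(G)=\delta\big(G\sum_{l'}(\Sigma^{-1})_{ll'}\nabla\xi_{l'}\big)$.

(b) We use induction on $j$, the case $j=0$ being trivial. Let $j\ge1$. The vector $\xi^0$ is Gaussian, so polynomials are dense in $L^2$ of its law. The hypothesis then gives $E[G^0\mid\xi^0]=0$.

Let $P^\varepsilon$ be the orthogonal projection of $L^2[0,1]$ onto the complement of the span of the $\nabla\xi_l$. The projection $P^0$ is deterministic. Let $T_t$ be the Ornstein–Uhlenbeck semigroup acting only in the directions of the range of $P^0$, and put
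$$
\upsilon=\int_0^\infty e^{-t}\,T_tP^0\nabla G^0\,dt=\int_0^\infty P^0\nabla T_tG^0\,dt .
$$
By Mehler's formula, the Sobolev norms of $\upsilon$ are bounded by those of $\nabla G^0$. The generator of $T_t$ is $-\delta P^0\nabla$, so
$$\delta(\upsilon)=G^0-E[G^0\mid\xi^0]=G^0.$$

Since $P^\varepsilon\upsilon$ is orthogonal to $\nabla f(\xi)$ for every smooth $f$, we have $E[\delta(P^\varepsilon\upsilon)\mid\xi]=0$. The projection $P^\varepsilon$ is explicit in $\nabla\xi$ and $\Sigma^{-1}$, so $G-\delta(P^\varepsilon\upsilon)\in\mathcal G$. This functional vanishes at $\varepsilon=0$, and therefore equals $\varepsilon G'$ with $G'\in\mathcal G$. Then $E[G\mid\xi]=\varepsilon E[G'\mid\xi]$, and $G'$ satisfies the hypothesis with $j-1$.

(c) Repeated use of (a) gives $\partial_\varepsilon^lEf(\xi(\mu))=E[f(\xi(\mu))G_l]$, where $G_l\in\mathcal G$ does not depend on $f$. The same holds for $\mu'$. For $l<j$, the two signed measures so obtained at $\varepsilon=0$ have the same moments. They have exponential moments by the Cauchy–Schwarz inequality, so they coincide. Taylor's formula now bounds $|Ef(\xi(\mu))-Ef(\xi(\mu'))|$ by $C\varepsilon^j(1+|x|)^C\|f\|_\infty$. ∎

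Let $e_0,e_1$ be non-commuting letters. For a kernel with a continuous density, define
$$
S(\mu)=\sum_{r\ge0}\int_{t_1<\dots<t_r}e^{t_1e_0}e_1e^{(t_2-t_1)e_0}\cdots e_1e^{(1-t_r)e_0}\,\mu(dt_1)\cdots\mu(dt_r).
$$
For a kernel with masses $\alpha_j$ at $t_1<\dots<t_r$, define
$$
S(\mu)=e^{t_1e_0}e^{\alpha_1e_1}e^{(t_2-t_1)e_0}\cdots e^{\alpha_re_1}e^{(1-t_r)e_0}.
$$
In both cases $S(\mu)$ is the signature, that is, the series of iterated integrals, of the graph of the distribution function of $\mu$ on $[0,1]$. By Chen (1957), signatures multiply under concatenation and are exponentials of Lie series. Such exponentials form a group.

Let $\varrho$ be the homomorphism $e_0\mapsto\mathcal L$, $e_1\mapsto\lambda z$, where $\lambda$ is another formal variable. When $\varrho$ of a series is applied to a polynomial, only finitely many words contribute to each power of $(\lambda,\varepsilon)$. Expanding the exponential and using Lemma 1 gives, for polynomial $f$,
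$$
E\big[e^{\lambda\xi_1(\mu)}f(\xi_2(\mu))\big]\simeq[\varrho(S(\mu))f](0). \tag{8}
$$
Here $\simeq$ means equality of the Taylor series in $\varepsilon$ for each power of $\lambda$.

By Lemma 2, a Lie monomial of length greater than $N$ with nonzero image contains $e_0$ at least $N/2$ times. Hence, for even $N\ge2$,
$$
\varrho(\mathsf R)=O(\varepsilon^{N/2-1})\quad\text{for every Lie series }\mathsf R\text{ with no term of length}\le N. \tag{9}
$$

### A.4. Proofs of the results in Section 3.2

*Proof of Theorem 2.* Put $N=2k+6$ and
$$
\Xi=\sum_{j=0}^k\frac{1}{(j+1)!}\operatorname{ad}_{e_1}^j\operatorname{ad}_{e_0}^ke_1 .
$$
Lemma 5 in Appendix B gives kernels $\mu_\vartheta$, $|\vartheta|\le\vartheta_0$, with a fixed finite support and smooth weights. Their signatures $S_\vartheta$ agree with $e^{\vartheta\Xi}S_0$ up to length $N$.

The coefficient of $e_0^le_1$ in $S(\mu)$ is $\int t^l\mu(dt)/l!$. In $e^{\vartheta\Xi}S_0-S_0$ it is $\vartheta$ for $l=k$ and $0$ for $l<k$. Hence
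$$
m_k(\mu_\vartheta)-m_k(\mu_0)=k!\,\vartheta. \tag{10}
$$

*Step 1: the score of one step.* Put $\eta=\varepsilon^{k-1+\kappa}$ and $o=k-\kappa+1\ge1$. By (3),
$$\varrho(\operatorname{ad}_{e_0}^ke_1)=\lambda\eta\big(\beta_k(x)\partial_z^{o-1}+O(\varepsilon)\big).$$
For a polynomial $P$ we have $[\lambda z,P(\partial_z)]=-\lambda P'(\partial_z)$. Taylor's formula therefore gives
$$
\varrho(\Xi)=\eta\,\frac{\beta_k(x)}{o}\big(\partial_z^o-(\partial_z-\lambda)^o\big)+O(\varepsilon\eta).
$$
The series $(\partial_\vartheta S_\vartheta)S_\vartheta^{-1}$ is a Lie series that agrees with $\Xi$ up to length $N$. By (9), its image under $\varrho$ has the same expansion.

Let $\xi=\xi(\mu_\vartheta)$ and $F(\xi)=e^{\lambda\xi_1}f(\xi_2)$. At $\varepsilon=0$ we have $\varrho(S_\vartheta)f(z)=EF(\xi^0+(z,z))$. On this function, $\partial_z$ acts as $\partial_1+\partial_2$, and $\partial_z-\lambda$ acts as $\partial_2$.

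Let $H=H_1(\partial_\vartheta\xi_1)$ be given by Lemma 4(a). Moments of $\xi$ are polynomials in the weights, so (8) can be differentiated in $\vartheta$. Comparing powers of $\lambda$, we obtain for every polynomial $F$
$$
E[F(\xi)H]=\partial_\vartheta EF(\xi)=\eta\,\frac{\beta_k(x)}{o}\,E\big[(\partial_1+\partial_2)^oF(\xi^0)-\partial_2^oF(\xi^0)\big]+O(\varepsilon\eta). \tag{11}
$$

Let $\mathrm{He}_o$ be the monic Hermite polynomial of degree $o$, and put $g=o^{-1}\beta_k(\sqrt3/a)^o$. Define
$$
G^+=\eta\,g(x)\,\mathrm{He}_o\big(\sqrt3\,W_{1/3}\big),\qquad
G^-=\eta\,g(x+\varepsilon Z_{2/3})\,\mathrm{He}_o\big(\sqrt3\,(W_1-W_{2/3})\big).
$$
The increment of $W$ over the first third of the step moves both coordinates of $\xi^0$ equally. The increment over the last third moves only the second coordinate. By Gaussian integration by parts, the right side of (11) is thus $E[F(\xi)(G^+-G^-)]+O(\varepsilon\eta)$. Lemma 4(b) yields
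$$
\big\|E[H-G^++G^-\mid\xi]\big\|_{L^2}\le C\varepsilon\eta(1+|x|)^C. \tag{12}
$$

*Step 2: cancellation between windows.* Write $H^{(i)}$ and $G_i^\pm$ for these functionals on the step $[(i-1)h,ih]$. The variables $G_i^-$ and $G_{i+1}^+$ involve the two halves of $[(i-\frac13)h,(i+\frac13)h]$. No window meets the interior of this interval.

Rescale from the left end of the interval, where $X=x$. Then $\eta^{-1}(G_{i+1}^+-G_i^-)$ belongs to $\mathcal G$, and at $\varepsilon=0$ it equals
$$
g(x)\Big(\mathrm{He}_o\big(\sqrt3(W_{2/3}-W_{1/3})\big)-\mathrm{He}_o\big(\sqrt3\,W_{1/3}\big)\Big).
$$
By exchangeability of the two increments, this has conditional mean zero given $Z^0_{2/3}=a(x)W_{2/3}$. So Lemma 4(b) applies with $j=1$. Define
$$
s_i=E\big[H^{(i)}-G_i^++G_i^-\mid\mathcal F_{(i-1)h},\overline X_i,X_{ih}\big],\qquad
s_i'=E\big[G_{i+1}^+-G_i^-\mid\mathcal F_{(i-1/3)h},X_{(i+1/3)h}\big].
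$$
By (12), the preceding observation and [A2],
$$
\|s_i\|_{L^2}+\|s_i'\|_{L^2}\le C\varepsilon\eta .
$$
Skorokhod integrals and Hermite polynomials of positive degree are centred. Hence $(s_i)$ and $(s_i')$ are each martingale difference sequences.

*Step 3: the whole sample.* Let $\Phi=\Phi(\overline X_1,\dots,\overline X_n)$, where the function $\Phi$ is smooth, compactly supported and bounded by one. By the Markov property and differentiability of the flow, $E[\Phi\mid\mathcal F_{ih}]$ is a $C^1$ function of $(\overline X_1,\dots,\overline X_i,X_{ih})$ with bounded gradient. Applying Lemma 4(a) on step $i$, conditionally on $\mathcal F_{(i-1)h}$, gives
$$E[\partial_i\Phi\;\partial_\vartheta\overline X_i]=E[\Phi H^{(i)}].$$

The same Markov property gives $E[\Phi(H^{(i)}-G_i^++G_i^-)]=E[\Phi s_i]$. Also $E[\Phi\mid\mathcal F_{(i+1/3)h}]$ is a function of $X_{(i+1/3)h}$ and of $\overline X_1,\dots,\overline X_i$, which are $\mathcal F_{(i-1/3)h}$-measurable. So $E[\Phi(G_{i+1}^+-G_i^-)]=E[\Phi s_i']$. Summing,
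$$
\partial_\vartheta E\Phi=E\Big[\Phi\Big(\sum_{i=1}^ns_i+\sum_{i=1}^{n-1}s_i'+G_1^+-G_n^-\Big)\Big].
$$
Since $nh\to\infty$, the right side is at most $C(\sqrt n\,\varepsilon\eta+\eta)\le C(nh^{k+\kappa})^{1/2}$ in absolute value, uniformly in $\vartheta$. Therefore
$$
\|P^n_{\mu_\vartheta}-P^n_{\mu_0}\|_{TV}\le C|\vartheta|\,(nh^{k+\kappa})^{1/2}. \tag{13}
$$
Take $\vartheta=c(1\wedge(nh^{k+\kappa})^{-1/2})$, with $c$ small enough that this distance is at most $1/2$. The theorem follows from (10) and the two-point testing bound. ∎

*Proof of Corollary 1.* If $nh^{k+\kappa}\to\infty$, Theorem 1 gives consistency. Otherwise $nh^{k+\kappa}$ is bounded along a subsequence. Along it, (13) is at most $1/2$ for some fixed $\vartheta\ne0$. By (10), no estimator is consistent at both $\mu_0$ and $\mu_\vartheta$.

If $h=O(n^{-\gamma})$ and $K\ge1/\gamma$, then $nh^{K+1+\kappa}$ is bounded, so the first term in Theorem 1 dominates the second. The error is also bounded, and Theorem 2 gives the matching lower bound. ∎

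### A.5. Proofs of the results in Section 4

*Proof of Theorem 3. Upper bound.* Fix $K\ge\max(2,s+1)$ with $(K+3)\gamma<1$, so that $nh^{K+3}\to\infty$. Theorem 1 gives $m_k(\hat\mu_{n,K'})-m_k(\mu)=O_P(h^{1/2})$ for $2\le k\le K'\le K$. Hence $P(\hat K\ge K)\to1$. By the definition of $\hat K$, it follows that $m_k(\hat\mu_n)-m_k(\mu)=o_P(1)$ for $k\le K$.

For $\mu,\nu\in\mathcal K_s$, Jackson's approximation theorem on $[-p,p]$ gives
$$
\ell_s(\mu,\nu)\le CK^{-\bar s}+C_K\max_{2\le k\le K}|m_k(\mu)-m_k(\nu)| .
$$
For $s=0$, approximate each $1$-Lipschitz test function vanishing at $0$ within $C/K$ by a polynomial of degree $K$. Its coefficients are bounded in terms of $K$ and $p$. For $s>0$, split the difference of the centred densities into its $L^2[-p,p]$ projection on polynomials of degree at most $K$ and a remainder. The moments control the projection, and the remainder has norm at most $CK^{-s}$.

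The loss is bounded, so the limiting risk is at most $CK^{-\bar s}$. If $\gamma=0$, let $K\to\infty$. For small $\gamma>0$ we can take $K\ge1/(2\gamma)$. For the remaining $\gamma$, boundedness of the loss suffices.

*Lower bound.* Let $\gamma>0$. Choose an even integer $N\in(2+4/\gamma,\,4+4/\gamma]$. Put $d=\lceil s\rceil+2$ and $\Omega=2dN+1$, so that $\Omega\le C/\gamma$. With $\Delta$ as in Lemma 6, let $\mu_\pm$ have densities
$$
V_\pm(t)=V_0(t)\pm c_0\,\Omega^{-s-1}\Delta'(10t-5).
$$
By Lemma 6(a) and interpolation, these kernels belong to $\mathcal K_s$ for a small $c_0$ that does not depend on $\Omega$.

The two distribution functions agree outside $[2/5,3/5]$. On that interval their graphs are the images of the paths $(t,\pm\Delta(t))$ under one and the same affine map. By Lemma 6(b) and multiplicativity, $S(\mu_+)$ and $S(\mu_-)$ agree up to length $N$. In particular the kernels have the same mean. Lemma 6(a) then gives
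$$
\ell_s(\mu_+,\mu_-)\ge c\,\Omega^{-\bar s}\ge c\gamma^{\bar s}.
$$

We have $S(\mu_+)=e^{\mathsf R}S(\mu_-)$, where $\mathsf R$ is a Lie series with no term of length at most $N$. By (8), (9) and Lemma 4(c), the laws of $\xi(\mu_\pm)$ are within $C\varepsilon^{N/2-1}(1+|x|)^C$ in total variation.

The sequence $(\overline X_i,X_{ih})$ is a Markov chain, and the law of $X$ does not depend on the kernel. Replacing the transitions one at a time and using [A2] gives
$$
\|P^n_{\mu_+}-P^n_{\mu_-}\|_{TV}\le Cnh^{(N-2)/4}\to0 .
$$
The two-point bound completes the proof. ∎

*Proof of Corollary 2.* Condition 3 is equivalent to $\log(1/h_n)/\log n\to0$. By Theorem 3 it implies 2, and 2 implies 1. If 3 fails, the ratio tends to some $\gamma>0$ along a subsequence. No estimator is then consistent at both $\mu_+$ and $\mu_-$. ∎

## Appendix B. Two constructions of kernels

The first construction is a form of the accessibility argument of control theory (Krener, 1974). We work modulo words of length greater than $N$. Let $\mathfrak i$ be the ideal generated by $e_1$ in the Lie algebra generated by $e_0$ and $e_1$.

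**Lemma 5.** *Let $\Xi\in\mathfrak i$ have no term of length one. There are probability measures $\mu_\vartheta$, $|\vartheta|\le\vartheta_0$, on a fixed finite subset of $[1/3,2/3]$, with weights smooth in $\vartheta$, such that $S(\mu_\vartheta)=e^{\vartheta\Xi}S(\mu_0)$ up to length $N$.*

*Proof.* Let $\mathcal S$ be the semigroup of products
$$g=e^{\tau_1e_0}e^{\alpha_1e_1}\cdots e^{\tau_re_0}e^{\alpha_re_1},\qquad \tau_j,\alpha_j>0.$$
If $g_j$ is the product of the first $2j$ factors, then $(\partial_{\alpha_j}g)g^{-1}=g_je_1g_j^{-1}\in\mathfrak i$. Choose a product for which the span $\mathcal E$ of these elements has maximal dimension.

Appending factors cannot enlarge $\mathcal E$. Hence $\mathcal E\supset g\,\mathcal U g^{-1}$, where $\mathcal U$ is the span of $\{g'e_1g'^{-1}:g'\in\mathcal S\}$. By continuity, $\mathcal U$ contains $e_1$ and is invariant under conjugation by $e^{te_0}$ and $e^{te_1}$ for $t\ge0$. It is therefore invariant under $\operatorname{ad}_{e_0}$ and $\operatorname{ad}_{e_1}$. So $\mathcal U=\mathfrak i$, and hence $\mathcal E=\mathfrak i$.

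Rescaling each letter is an automorphism, so we may assume $\sum\tau_j=1/3$ and $\sum\alpha_j=1$. Then $e^{e_0/3}ge^{e_0/3}=S(\mu_0)$ for a kernel $\mu_0$ on $[1/3,2/3]$. The map from the weights to $Se^{-e_0}\in\exp\mathfrak i$ is a submersion at $\mu_0$. Compose a smooth local right inverse with $\vartheta\mapsto e^{\vartheta\Xi}S(\mu_0)e^{-e_0}$. The resulting weights are positive for small $\vartheta$. Their sum is the coefficient of $e_1$, which stays equal to one. ∎

The second construction is related to sinusoidal steering (Murray and Sastry, 1993). Reflected oscillating paths of this kind are used in *The path signature as a vector measure* (2027, proof of Theorem 5.10) to bound the accuracy of signature inversion. We claim no novelty for the idea, and prove the version that we need.

**Lemma 6.** *For integers $d\ge2$ and $\Omega\ge1$, define $\Delta(-\cos\theta)=\sin^{2d}\theta\,\sin\Omega\theta$ for $\theta\in[0,\pi]$, and $\Delta=0$ outside $[-1,1]$.*

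*(a) We have $\Delta\in C^{d-1}(\mathbf R)$ and $\|\Delta^{(j)}\|_\infty\le C\Omega^j$ for $j<d$. Also $\|\Delta\|_{L^1}\ge c$ and $\|\Delta'\|_{L^2}\ge c\,\Omega$. The constants depend only on $d$.*

*(b) If $2dN<\Omega$, the paths $t\mapsto(t,\pm\Delta(t))$ on $[-1,1]$ have the same signature up to length $N$.*

*Proof.* (a) We have $d/dt=(\sin\theta)^{-1}d/d\theta$. By induction and Bernstein's inequality, $\Delta^{(j)}$ is $\sin^{2d-2j}\theta$ times a trigonometric polynomial of degree at most $\Omega+j$ that is bounded by $C\Omega^j$. This gives the smoothness and the upper bounds. The quantities $\|\Delta\|_{L^1}$ and $\Omega^{-1}\|\Delta'\|_{L^2}$ are positive for each $\Omega$. Written as integrals in $\theta$, they are seen to have positive limits as $\Omega\to\infty$.

(b) Put $x_0(\theta)=-\cos\theta$ and $x_1(\theta)=\sin^{2d}\theta\sin\Omega\theta$. For a word $\mathsf w$ in the letters $0,1$, define $I_\emptyset=1$ and $I_{\mathsf wl}(\theta)=\int_0^\theta I_{\mathsf w}\,dx_l$. Call $\mathsf w$ even or odd according to its number of letters $1$. We claim that for $|\mathsf w|\le N$:

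- if $\mathsf w$ is even, $I_{\mathsf w}$ is a cosine polynomial whose frequencies are within $2d|\mathsf w|$ of even multiples of $\Omega$;
- if $\mathsf w$ is odd, $I_{\mathsf w}$ is a sine polynomial whose frequencies are within $2d|\mathsf w|$ of odd multiples of $\Omega$.

We argue by induction. Note that $x_0'=\sin\theta$, and that $x_1'$ is a cosine polynomial with frequencies within $2d$ of $\Omega$. If $\mathsf wl$ is even, then $I_{\mathsf w}x_l'$ is a sine polynomial, and its primitive has the claimed form. If $\mathsf wl$ is odd, then $I_{\mathsf w}x_l'$ is a cosine polynomial with frequencies within $2d|\mathsf wl|<\Omega$ of odd multiples of $\Omega$. It has no constant term, so its primitive is a sine polynomial. This proves the claim.

Consequently $I_{\mathsf w}(\pi)=0$ for odd words of length at most $N$. Changing the sign of $x_1$ affects only the integrals of odd words, which proves (b). ∎
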